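\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Complexity Exponent of the Proximal Point Method\\ for Tame Vector Optimization on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast the proximal point method for vector optimization approaches criticality when convexity is replaced by tameness. If the $C^2$ objective and the ordering cone are definable in an o-minimal structure, then for every $\kappa>0$ a bounded run has only $O(\eps^{-4/3-\kappa})$ iterates that are not $\eps$-critical. The standard bound is $O(\eps^{-2})$. The exponent $4/3$ cannot be lowered for any nonpolyhedral definable cone, and for a semidefinite cone it cannot be lowered even for polynomial objectives. The same results hold for the steepest descent method.\\

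\noindent
{\bf Keywords:} Proximal method; Vector optimization; Iteration complexity; O-minimal structures; Hadamard manifolds.

\noindent
{\bf AMS:} 90C29, 90C26, 90C60, 65K05, 03C64.
\end{abstract}

\section{Introduction}

Many optimization algorithms now have Riemannian versions, and the proximal point method is one of the most studied; see, for instance, \cite{FO2002,LLM2009}. For problems ordered by a cone the method is due to Bonnel et al. \cite{BIS2005}. Bento, Ferreira and Pereira \cite{BFP2015}, building on \cite{BCS2014}, carried it to Hadamard manifolds. Their scheme accepts a general convex cone $C$, and it converges to a weakly efficient point when the objective is $C$-convex and the sublevel sets it visits have a common point. Without convexity one aims at critical points, as in \cite{BCM2018}. The basic question is then how many iterations are needed to bring the criticality measure below $\eps$.

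Two answers are known. For smooth multiobjective problems the standard bound is $O(\eps^{-2})$; see Fliege et al. \cite{FVV2019} and, on manifolds, Ferreira et al. \cite{FLP2020}. Smoothness alone gives no better exponent \cite{CGT2010,Sampaio2025}. For a single analytic or definable objective, on the other hand, the Kurdyka--\L ojasiewicz inequality \cite{Kurdyka1998} forces bounded descent sequences to have finite length \cite{AMA2005,ABS2013}, and the bound drops to $O(\eps^{-1})$; see Josz \cite{Josz2023}. This argument, like its extension to sweeping processes by Daniilidis and Drusvyatskiy \cite{DD2017}, concerns a tame family of sets with one parameter. In a vector problem the sublevel sets have several parameters, which move along a path that need not be tame. If the cone is curved, as the Lorentz and semidefinite cones are, infinitely many scalar objectives must moreover decrease at once. We know of no published exponent below $2$ for nonconvex problems ordered by such a cone, even with polynomial data.

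The present paper shows that the right exponent for these problems is $4/3$. Theorem~\ref{th:upper} gives the bound $O(\eps^{-4/3-\kappa})$, for every $\kappa>0$, for all definable objectives and cones. It applies to the method of \cite{BFP2015} with the same freedom in the parameters, to its variant centered at the current value, and to steepest descent. For a cone that is not definable it still gives $O(\eps^{-3/2-\kappa})$. Theorem~\ref{th:lower} shows that $4/3$ is optimal for the centered method and for steepest descent on \emph{every} nonpolyhedral definable cone. Theorem~\ref{th:poly} shows that it is also optimal for the original method of \cite{BFP2015}, already for polynomial matrix functions of two variables.

The exponent arises as follows. While the criticality measure is about $\eps$, each step lowers some almost critical scalarization by about $\eps^2$. A group of iterates on which these scalarizations vary by $O(\eps)$ therefore has $O(\eps^{-1})$ members. With one objective a bounded number of groups suffices, as in Yomdin's quantitative Sard theorem \cite{Yomdin1983}. With a curved cone the scalarization can rotate, and the trapezoidal rule shows that a displacement $\delta$ along a smooth part of the set of critical values changes it by $O(\delta^3)$. This suggests $\eps^{-1/3}$ groups. The main work is to control the singular parts. We do so by an induction on dimension and on scales, whose pattern is borrowed from the method of Bourgain and Guth \cite{BG2011} in harmonic analysis.

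The notation is fixed in Section~\ref{ssec1}. Section~\ref{sec2} describes the problem and the method. The upper bound is proved in Section~\ref{sec3} and the lower bounds in Section~\ref{sec4}. Section~\ref{sec5} lists what is left open.

\subsection{Notation and Terminology}\label{ssec1}

Throughout, $M$ is a Hadamard manifold of finite dimension $n$, with distance $d$, norm $\|\cdot\|$ and exponential map $\exp$; see \cite{doCarmo1992}. We write $d(p,U)$ for the distance from $p$ to a set $U$. The letters $K$ and $c$ denote positive constants that may change from line to line.

We fix an o-minimal structure on the real field and call its sets and maps \emph{definable}. Semialgebraic sets are always definable, and the structure $\R_{\rm an,exp}$ also contains the exponential function and the restrictions of analytic functions to compact cubes. A \emph{definable family} is the family of fibers $\{u:(a,u)\in S\}$ of a definable set $S$. We use the following facts; see \cite{Dries1998,DM1996}.
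\begin{itemize}
\item[i)] Sets described by first order formulas in definable sets are definable. A definable set-valued map with nonempty values has a definable selection.
\item[ii)] For each finite $r$, a definable set splits into finitely many $C^r$ cells, which are connected $C^r$ manifolds, on each of which a given definable map is $C^r$. A definable function of one variable is continuous and monotone on each of finitely many intervals and points that partition its domain.
\item[iii)] Definable maps do not increase dimension, and $\dim(\overline S\setminus S)<\dim S$ for every nonempty definable $S$.
\item[iv)] These constructions are uniform: applied to a definable family, they produce definable families and a bounded number of pieces.
\end{itemize}

\section{The Proximal Point Method and Descent Sequences}\label{sec2}

In this section, we state the problem and the method, and isolate the properties of the iterates that the analysis uses.

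Let $C\subset\R^m$ be a closed, convex and pointed cone with nonempty interior. We write $y\preceq y'$ if $y'-y\in C$, and $y\prec y'$ if $y'-y\in\inte C$. Given $F:M\to\R^m$, we consider the problem
\[
C-\mbox{Min}_{p\in M}F(p).
\]
A point $p\in\Omega\subset M$ is \emph{weakly efficient} for $F$ on $\Omega$ if no $q\in\Omega$ satisfies $F(q)\prec F(p)$. Fix $e\in\inte C$, let $C^*$ be the dual cone, and put
\[
Z:=\{z\in C^*:\langle z,e\rangle=1\},\qquad F_z:=\langle z,F\rangle .
\]
The set $Z$ is compact and convex, and $y\in C$ if and only if $\langle z,y\rangle\ge0$ for all $z\in Z$. The usual \emph{criticality measure} is
\begin{equation}\label{eq:sigma}
\sigma(p):=\min_{z\in Z}\|\grad F_z(p)\|=\max_{\|v\|\le1}\,\min_{z\in Z}\,\langle z,-dF_p(v)\rangle,
\end{equation}
where the equality is the minimax theorem. Thus $\sigma(p)=0$ exactly when $p$ is \emph{critical}, that is, when no $v$ satisfies $dF_p(v)\prec0$. We call $p$ \emph{$\eps$-critical} if $\sigma(p)<\eps$. In place of convexity we consider the following assumptions, the first of which is in force throughout.
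\begin{description}
\item[{\bf (A1)}] $F$ is of class $C^2$. Every point of $M$ lies in $\chi((-1,1)^n)$ for some smooth chart $\chi$, defined on a neighborhood of $[-1,1]^n$, such that $F\circ\chi$ is definable on $[-1,1]^n$.
\item[{\bf (A2)}] The cone $C$ is definable.
\end{description}

\begin{remark}
In $\R_{\rm an,exp}$, every analytic map on an analytic manifold satisfies {\bf (A1)}, and the polyhedral, Lorentz, semidefinite, copositive, exponential and power cones satisfy {\bf (A2)}. The Riemannian metric need not be definable.
\end{remark}

Take $\lambda_k>0$, unit vectors $e^k\in\inte C$ and reference points $y^k\in\R^m$, and set
\[
f_k(y):=\max_{z\in Z}\frac{\langle y,z\rangle}{\langle e^k,z\rangle},\qquad \Omega_k:=\{p\in M:F(p)\preceq F(p^k)\}.
\]
From $p^0\in M$, the \emph{proximal point method} generates
\begin{equation}\label{eq:ppm}
p^{k+1}\in\argmin_{p\in\Omega_k}\Big\{f_k\big(F(p)-y^k\big)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\},\qquad k=0,1,\ldots.
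\end{equation}
The choice $y^k=0$ is the method of \cite{BFP2015}. We call the choice $y^k=F(p^k)$ the \emph{centered} method; for the orthant it corresponds to the scheme of \cite{TFY2019} with zero smooth part. If $\Omega_0$ is compact, then the iterates exist and stay in $\Omega_0$. We write $d_k:=d(p^k,p^{k+1})$.

\begin{definition}
Let $b>0$. A sequence $\{p^k\}\subset M$ is a \emph{$b$-descent sequence} if, for all $k$,
\begin{equation}\label{eq:D}
F(p^{k+1})\preceq F(p^k),\qquad \sigma(p^k)\le b\,d(p^k,\Omega_{k+1}).
\end{equation}
It is a \emph{strong} $b$-descent sequence if, in addition,
\begin{equation}\label{eq:SD}
F(p^{k+1})+b^{-1}d_k^2\,e\preceq F(p^k),\qquad d_k\le b\,d(p^k,\Omega_{k+1}).
\end{equation}
\end{definition}

Let $D\subset M$ be compact. Choose $R\ge1$ and $L>0$ such that, for $p\in D$, $z\in Z$ and $\|v\|\le R$,
\begin{equation}\label{eq:taylor}
\|\grad F_z(p)\|\le R,\qquad |F_z(\exp_pv)-F_z(p)-\langle\grad F_z(p),v\rangle|\le L\|v\|^2 .
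\end{equation}

\begin{lemma}\label{lem:ppm}
Given $\bar\lambda>0$, there is $b$ such that every sequence in $D$ generated by \eqref{eq:ppm} with $\lambda_k\le\bar\lambda$ is a $b$-descent sequence. If the method is centered and $\lambda_ke^k\succeq\underline\lambda e$ for some $\underline\lambda>0$, then the sequence is strong, with $b$ depending also on $\underline\lambda$.
\end{lemma}
\begin{proof}
Let $G_k:=F+\frac{\lambda_k}{2}d^2(\cdot,p^k)e^k$. The objective in \eqref{eq:ppm} equals $f_k(G_k(p)-y^k)$, and $y\prec y'$ implies $f_k(y)<f_k(y')$. Hence $p^{k+1}$ is weakly efficient for $G_k$ on $\Omega_k$. A point $q\in\Omega_{k+1}$ with $d(q,p^k)<d_k$ would satisfy $G_k(q)\prec G_k(p^{k+1})$, so $d(p^k,\Omega_{k+1})=d_k$.

By \eqref{eq:sigma} there is $v$ with $\|v\|\le 1$ and $dF_{p^{k+1}}(v)\preceq-\sigma(p^{k+1})e$. If $\sigma(p^{k+1})>\lambda_kd_k\max_{z\in Z}\langle z,e^k\rangle$, then the derivatives of both $F$ and $G_k$ along $v$ lie in $-\inte C$, contradicting weak efficiency. Thus $\sigma(p^{k+1})\le Kd_k$. Since $\sigma$ is Lipschitz on $D$, also $\sigma(p^k)\le Kd_k$, which gives \eqref{eq:D}. For the centered method, comparing $p^{k+1}$ with $p^k$ in \eqref{eq:ppm} yields $G_k(p^{k+1})\preceq F(p^k)$, and \eqref{eq:SD} follows.
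\end{proof}

\begin{remark}\label{rem:sd}
The proof of \eqref{eq:D} uses only the weak efficiency of $p^{k+1}$ for $G_k$ on $\Omega_k$, so it covers every exact proximal step in the sense of \cite{BIS2005}. The steepest descent method \cite{GS2005,BFO2012}, defined by means of $Z$ and with Armijo backtracking from step $1$, generates strong descent sequences in $D$. Indeed, its step sizes are bounded below by \eqref{eq:taylor}, so that $d_k\le\sigma(p^k)$ and $F(p^{k+1})\preceq F(p^k)-c\,\sigma(p^k)^2e$. Put $\delta=d(p^k,\Omega_{k+1})\le R$ and apply \eqref{eq:taylor} with the $z$ that attains $\sigma(p^k)$. We get $c\,\sigma(p^k)^2\le\sigma(p^k)\delta+L\delta^2$, whence $\sigma(p^k)\le K\delta$.
\end{remark}

The next lemma attaches to each step a scalarization that decreases in proportion to its own gradient.

\begin{lemma}\label{lem:mult}
Let $\{p^k\}\subset D$ be a $b$-descent sequence and $c_0:=\min\{\frac12,\frac1{4L},\frac1{3b}\}$. For each $k$ there is $z^k\in Z$ such that
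\[
\langle z^k,F(p^k)-F(p^{k+1})\rangle\ge c_0\,\sigma(p^k)\,\|\grad F_{z^k}(p^k)\| .
\]
\end{lemma}
\begin{proof}
Put $\Delta=F(p^k)-F(p^{k+1})$, $\sigma=\sigma(p^k)$ and $t=c_0\sigma$. We may assume $\sigma>0$. If no such $z^k$ exists, the minimax theorem gives
\[
\min_{\|v\|\le2t}\max_{z\in Z}\,\langle z,\Delta+dF_{p^k}(v)\rangle=\max_{z\in Z}\big\{\langle z,\Delta\rangle-2t\|\grad F_z(p^k)\|\big\}\le-t\sigma .
\]
For a minimizer $v$, \eqref{eq:taylor} yields $F(\exp_{p^k}v)\preceq F(p^{k+1})+(4Lt^2-t\sigma)e\preceq F(p^{k+1})$. Hence $d(p^k,\Omega_{k+1})\le2t<\sigma/b$, contrary to \eqref{eq:D}.
\end{proof}

\section{Complexity Analysis}\label{sec3}

In this section, we prove the upper bound. It follows from a covering property of ordered sets of almost critical values, for which we need two lemmas. The first is the classical maximal volume argument, known in optimization as the barycentric spanner \cite{AK2008}.

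\begin{lemma}\label{lem:span}
Every nonempty bounded subset $S$ of a finite dimensional space contains a basis of its span in which all points of $S$ have coordinates in $[-2,2]$. If $S$ is finite, then $[-2,2]$ can be replaced by $[-1,1]$.
\end{lemma}
\begin{proof}
Choose a basis in $S$ whose determinant, in absolute value, is at least half the supremum (or is maximal, if $S$ is finite), and apply Cramer's rule.
\end{proof}

The second lemma says that a definable map is uniformly smooth away from a set of lower dimension. Estimates of this kind go back to Yomdin and Gromov; see \cite{Gromov1987}. For us it is essential that the family $\mathcal W$ below does not depend on $\rho$.

\begin{lemma}\label{lem:reg}
Consider a definable family of maps $g:V\to[-1,1]^{m'}$, where $V\subset[-1,1]^m$ and $\dim V\le l$, with $l\ge1$. There is a definable family $\mathcal W$ of subsets of $\R^m$ of dimension less than $l$ with the following property. For each $\rho\in(0,1)$ there is $T\ge1$ such that, for each $g$ in the family and a suitable $W\in\mathcal W$, the set
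\[
V\setminus\big(W+[-\rho,\rho]^m\big)
\]
is a union of at most $T$ sets, called sheets. Any two points $y',y$ of one sheet with $\|y-y'\|_\infty\le\delta\le1/T$ are joined by a curve $\gamma:[0,1]\to V$ such that $(\gamma,g\circ\gamma)$ is $C^2$ and its $j$-th derivative has maximum norm at most $T\delta^j$, for $j=1,2$.
\end{lemma}
\begin{proof}
All constructions below are uniform in the family. Decompose $V$ into $C^2$ cells on which $g$ is $C^2$. At a point of an $l$-dimensional cell, apply Lemma~\ref{lem:span} to the coordinate functionals restricted to the tangent space. It gives a coordinate projection $\pi:\R^m\to\R^l$ with $\|v\|_\infty\le l\|\pi v\|_\infty$ for all tangent vectors $v$. After a refinement, one $\pi$ serves each $l$-dimensional cell, and it has finite fibers there. Decompose once more, with the coordinates of $\pi$ listed first. Then $V$ is the union of a set $W_0$ of dimension less than $l$ and a bounded number of graphs $\varphi(U)$. Here $U\subset[-1,1]^l$ is open, $\pi\circ\varphi$ is the identity, $h:=(\varphi,g\circ\varphi)$ is $C^2$, and $\|D\varphi(u)v\|_\infty\le l\|v\|_\infty$.

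For $\mu\ge1$, let $U_\mu\subset U$ be the open set where all first partial derivatives of $h$ are smaller than $\mu$ in absolute value, and all second ones are smaller than $\mu^2$. On each line parallel to an axis, a component $h_a$ and its first derivatives have a bounded number of intervals of monotonicity. By Fubini's theorem,
\[
\int_U|\partial_ih_a|\le K,\qquad \int_{\{|\partial_ih_a|<\mu\}}|\partial_j\partial_ih_a|\le K\mu .
\]
Hence $\operatorname{vol}(U\setminus U_\mu)\le K/\mu$. Taking the union over all the graphs, put
\[
W:=W_0\cup\bigcup\Big[\big(\overline{\varphi(U)}\setminus\varphi(U)\big)\cup\varphi(U\cap\partial U_\mu)\Big].
\]
These sets have dimension less than $l$. As $g$ and $\mu$ vary, they form a definable family $\mathcal W$.

Given $\rho$, choose $\mu$ with $K/\mu<(\rho/l)^l$. Let $y=\varphi(u)$ lie outside $W+[-\rho,\rho]^m$, and let $B$ be the open cube with center $u$ and radius $\rho/l$. Then $B\subset U$. Otherwise a segment in $B$ starting at $u$ has a first point outside $U$, and the limit of $\varphi$ there is a point of $\overline{\varphi(U)}\setminus\varphi(U)$ within distance $\rho$ of $y$. Similarly, $B$ does not meet $\partial U_\mu$. Since $B$ meets $U_\mu$ by the volume estimate, $B\subset U_\mu$. We take as sheets the parts of the graphs outside $W+[-\rho,\rho]^m$. If $y'=\varphi(u')$ and $\|y-y'\|_\infty\le\delta<\rho/l$, then $u'\in B$, and $\gamma(t)=\varphi(u'+t(u-u'))$ has the required properties for large $T$.
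\end{proof}

We now consider sets $\Lambda\subset\R^m\times\R^m\times[-1,1]^r$ of triples $(y,z,x)$. One should think of $y$ as a value of $F$, of $z$ as a multiplier and of $x$ as a point of a chart. Let $\pi_1$ and $\pi_2$ be the projections to $y$ and $z$. The \emph{oscillation} of a finite set $Y$ of triples is
\[
\osc Y:=\max\{|\langle z,y-y'\rangle|:z\in\pi_2Y,\ y,y'\in\pi_1Y\}.
\]

\begin{definition}\label{def:adm}
Let $Y\subset\Lambda$ be finite. The pair $(\Lambda,Y)$ is \emph{$\eps$-admissible} if $\osc Y\le1$ and
\begin{itemize}
\item[a)] $|\langle z,\dot y\rangle|\le\eps\|\dot x\|_1$ along every $C^1$ curve $(y,z,x)$ in $\Lambda$;
\item[b)] any two points of $\pi_1Y$ can be named $y,y'$ so that $\langle z,y-y'\rangle\ge-\eps$ for all $z\in\pi_2\Lambda$.
\end{itemize}
It is \emph{weakly} $\eps$-admissible if b) is required only for $z\in\pi_2Y$.
\end{definition}

\begin{proposition}\label{prop:cover}
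Let $\mathcal F$ be a definable family of sets of triples, $H:=12m^2$ and $\alpha>1/3$. There is $K$ such that, for every $\eps\in(0,1]$ and every $\eps$-admissible pair $(\Lambda,Y)$ with $\Lambda\in\mathcal F$, the set $Y$ is a union of at most $K\eps^{-\alpha}$ sets of oscillation at most $H\eps$. The same holds for weakly admissible pairs if $\alpha>1/2$.
\end{proposition}
\begin{proof}
We treat both statements together, with $\alpha_0=1/3$ for the first and $\alpha_0=1/2$ for the second. We argue by induction on $l:=\max_{\Lambda\in\mathcal F}\dim\pi_1\Lambda$, for all $r$ at once. If $l=0$, the sets $\pi_1\Lambda$ have bounded cardinality, and it suffices to split $Y$ according to the value of $y$.

Let $l\ge1$. We enlarge $\mathcal F$ so that it is invariant under the maps
\begin{equation}\label{eq:group}
(y,z,x)\mapsto\big(A(y-y_0),\,tA^{-\top}z,\,x\big),\qquad A\in GL_m(\R),\quad y_0\in\R^m,\quad t>0 .
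\end{equation}
The family remains definable and $l$ does not change. Such a map multiplies all the products $\langle z,y-y'\rangle$ and $\langle z,\dot y\rangle$ by $t$. Let $\nu(\eps)$ be the supremum, over the pairs under consideration, of the least number of sets of oscillation at most $H\eps$ that cover $Y$. We must show that $\eps^\alpha\nu(\eps)$ is bounded.

\emph{Step 1: normalization.} Take a pair $(\Lambda,Y)$ and apply Lemma~\ref{lem:span} to $\pi_2Y$. Complete the resulting vectors to a basis $z_1,\ldots,z_m$ of $\R^m$, using vectors $z_i$ so short that $|\langle z_i,y-y'\rangle|\le\eps$ on $\pi_1Y$. Apply \eqref{eq:group} with $t=1$, $y_0\in\pi_1Y$ and the matrix $A$ whose rows are the $z_i$. After this change,
\[
Y\subset\Lambda_0:=\{(y,z,x)\in\Lambda:\|y\|_\infty\le1,\ \|z\|_\infty\le1\},
\]
and any two points of $\pi_1Y$ can be named so that $y_i-y_i'\ge-\eps$ for all $i$. Consequently $\|y-y'\|_\infty\le|\sum_i(y_i-y_i')|+m\eps$. Splitting the range of $\sum_iy_i$ into intervals of length $\delta/2$, we obtain, for $2m\eps\le\delta\le2m$,
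\begin{equation}\label{eq:line}
\pi_1Y\mbox{ is a union of at most }6m/\delta\mbox{ sets of $\|\cdot\|_\infty$-diameter at most }\delta .
\end{equation}
The choice $\delta=2m\eps$ gives the rough bound $\nu(\eps)\le3/\eps$.

Let $V=\pi_1\Lambda_0$. By Lemma~\ref{lem:span} and definable selection, there are definable maps $\zeta_i,\xi_i$ on $V$, $i=1,\ldots,m$, such that $(y,\zeta_i(y),\xi_i(y))\in\Lambda_0$ and
\begin{equation}\label{eq:fiber}
(y,z,x)\in\Lambda_0\quad\Longrightarrow\quad z=\sum_ic_i\zeta_i(y)\ \mbox{ for some }c_i\in[-2,2].
\end{equation}
The maps $g=(\zeta_i,\xi_i)_{i\le m}$ form a definable family, and Lemma~\ref{lem:reg} provides a family $\mathcal W$. Let $\rho>0$ be a constant, to be fixed in Step 4, with $\rho_1:=5mH\rho\le1/2$. Take the corresponding $T$ and $W$. We call a triple of $Y$ \emph{near} if $y\in W+[-\rho,\rho]^m$, and \emph{far} otherwise.

\emph{Step 2: the far triples.} Put $\delta=c_1\eps^{\alpha_0}$, where $c_1\le1/T$ is small in terms of $T,m,r$. Assume $\eps\le\eps_0$, where $\eps_0=\eps_0(\rho)\le\rho$ is so small that $\delta\ge2m\eps$. By \eqref{eq:line}, the far triples fall into at most $6mT/\delta$ groups, in each of which the points $y$ lie on one sheet and within distance $\delta$ of each other.

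Let $y',y$ come from one group, and let $\gamma$ be the curve of Lemma~\ref{lem:reg}. Fix $i$ and put $z(t)=\zeta_i(\gamma(t))$ and $\bar z=(z(0)+z(1))/2$. By a), $|\int_0^1\langle z,\dot\gamma\rangle\,dt|\le\eps rT\delta$. Moreover,
\[
\int_0^1\langle z-\bar z,\dot\gamma\rangle\,dt=\int_0^1\langle z-\bar z,\dot\gamma-\dot\gamma(0)\rangle\,dt+\Big\langle\int_0^1(z-\bar z)\,dt,\ \dot\gamma(0)\Big\rangle .
\]
Here $z-\bar z$ and $\dot\gamma(0)$ have maximum norm at most $T\delta$. The vector $\dot\gamma-\dot\gamma(0)$ and the error $\int_0^1(z-\bar z)\,dt$ of the trapezoidal rule have maximum norm at most $T\delta^2$. Therefore, for small $c_1$,
\begin{equation}\label{eq:trap}
|\langle\bar z,y-y'\rangle|\le\eps rT\delta+2mT^2\delta^3\le\eps .
\end{equation}
We claim that both $\langle\zeta_i(y),y-y'\rangle$ and $\langle\zeta_i(y'),y-y'\rangle$ have absolute value at most $3\eps$. In the admissible case, name the points as in b). Both numbers are then at least $-\eps$, and their sum is at most $2\eps$ by \eqref{eq:trap}. In the weakly admissible case $\delta=c_1\eps^{1/2}$, and both numbers differ from $\langle\bar z,y-y'\rangle$ by at most $mT\delta^2\le\eps$. This proves the claim.

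By \eqref{eq:fiber}, $|\langle z,y-y'\rangle|\le6m\eps$ whenever $(y,z,x)$ is a triple of the group and $y'$ comes from the same group. By the triangle inequality, each group has oscillation at most $12m\eps\le H\eps$.

\emph{Step 3: the near triples.} We move these triples onto $W$ and record the displacement in the third component. Let
\[
\Lambda':=\big\{\big(y+\rho w,\ z/2,\ (x,w)\big):(y,z,x)\in\Lambda_0,\ w\in[-1,1]^m,\ y+\rho w\in W\big\}.
\]
Choosing one $w$ for each near triple gives a finite set $Y'\subset\Lambda'$. Along a $C^1$ curve in $\Lambda'$ we have $|\langle z,\dot y+\rho\dot w\rangle|\le\eps\|\dot x\|_1+\rho\|\dot w\|_1$. The displacements change each product $\langle z,y-y'\rangle$ with $z\in\pi_2\Lambda_0$ by at most $2m\rho$. Since $\eps\le\rho$, the pair $(\Lambda',Y')$ is $2m\rho$-admissible, or weakly so in the second case.

As $\Lambda\in\mathcal F$, $W\in\mathcal W$ and $\rho$ vary, the sets $\Lambda'$ form a single definable family, with $\dim\pi_1\Lambda'<l$. Fix $\alpha'\in(\alpha_0,\alpha)$. By the induction hypothesis, $Y'$ is a union of at most $K'\rho^{-\alpha'}$ sets of oscillation at most $2mH\rho$, where $K'$ \emph{does not depend on} $\rho$. The corresponding subsets $Y_j$ of $Y$ have oscillation at most $4mH\rho+2m\rho\le\rho_1$. Replacing $z$ by $z/\rho_1$ turns $(\Lambda,Y_j)$ into a pair of the original kind, for the original family $\mathcal F$, with $\eps/\rho_1\le1$ in place of $\eps$. Scaling back, we see that $Y_j$ is a union of at most $\nu(\eps/\rho_1)$ sets of oscillation at most $H\eps$.

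\emph{Step 4: iteration.} Steps 2 and 3 give
\[
\nu(\eps)\le K_\rho\,\eps^{-\alpha_0}+K'\rho^{-\alpha'}\nu(\eps/\rho_1),\qquad 0<\eps\le\eps_0 .
\]
Since $\alpha>\alpha'$, we can fix $\rho$ so that $K'\rho^{-\alpha'}\rho_1^\alpha\le1/2$. Then $\tilde\nu(\eps):=\eps^\alpha\nu(\eps)$ satisfies $\tilde\nu(\eps)\le K_\rho+\frac12\tilde\nu(\eps/\rho_1)$ on $(0,\eps_0]$, and $\tilde\nu\le3/\eps_0$ on $[\eps_0,1]$. Iterating, we conclude that $\tilde\nu\le2K_\rho+3/\eps_0$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{th:upper}
Assume {\bf (A1)} and {\bf (A2)}. Let $D\subset M$ be compact and let $b,\kappa>0$. There is $K$ such that every $b$-descent sequence $\{p^k\}\subset D$ satisfies
\begin{equation}\label{eq:main}
\#\{k:\sigma(p^k)\ge\eps\}\le K\eps^{-4/3-\kappa},\qquad \eps>0 .
\end{equation}
In particular, every bounded sequence generated by \eqref{eq:ppm} with $\{\lambda_k\}$ bounded satisfies such an estimate, and $\min_{j\le k}\sigma(p^j)=O(k^{-3/4+\kappa})$ for every $\kappa>0$. Without {\bf (A2)}, \eqref{eq:main} holds with $3/2$ in place of $4/3$.
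\end{theorem}
\begin{proof}
Put $\alpha=1/3+\kappa$ and $\Delta_k=F(p^k)-F(p^{k+1})\in C$. Take $z^k$ from Lemma~\ref{lem:mult}, and define
\[
I_j:=\big\{k:2^{-j-1}R<\|\grad F_{z^k}(p^k)\|\le2^{-j}R\big\},\qquad j=0,1,\ldots.
\]
We claim that
\begin{equation}\label{eq:dyadic}
\sum_{k\in I_j}\sigma(p^k)\le K2^{j\alpha}.
\end{equation}
Finitely many of the charts in {\bf (A1)} cover $D$. It is therefore enough to bound the sum over a finite set $I\subset I_j$ of indices for which $p^k=\chi(x^k)$, with $x^k\in[-1,1]^n$ and one chart $\chi$. For a large constant $R_1$, consider the definable family
\[
\Lambda_\eta:=\big\{\big(F(\chi(x)),\ z/R_1,\ x\big):x\in[-1,1]^n,\ z\in Z,\ \|\nabla(F_z\circ\chi)(x)\|_\infty\le R_1\eta\big\},\qquad\eta>0,
\]
and the set $Y:=\{(F(p^k),z^k/R_1,x^k):k\in I\}$. Take $\eta=2^{-j}$. If $R_1$ is large, independently of $j$ and of the sequence, then $Y\subset\Lambda_\eta$ and $\osc Y\le1$. Item a) of Definition~\ref{def:adm} is the chain rule, and item b) holds because the values $F(p^k)$ are totally ordered by $\preceq$. Thus $(\Lambda_\eta,Y)$ is $\eta$-admissible. By Proposition~\ref{prop:cover}, $I$ is a union of at most $K\eta^{-\alpha}$ sets $J$ such that
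\[
|\langle z^i,F(p^k)-F(p^{k'})\rangle|\le HR_1\eta,\qquad i,k,k'\in J .
\]
Fix $J$, with least element $k_-$ and greatest element $k_+$. Apply Lemma~\ref{lem:span} to $\{z^k:k\in J\}$, and let $\hat z\in C^*$ be the sum of the basis obtained. Since $\Delta_k\in C$, we have $\langle z^k,\Delta_k\rangle\le\langle\hat z,\Delta_k\rangle$ for $k\in J$. Lemma~\ref{lem:mult} now gives
\[
\frac{c_0R\eta}{2}\sum_{k\in J,\ k<k_+}\sigma(p^k)\le\sum_{k=k_-}^{k_+-1}\langle\hat z,\Delta_k\rangle=\langle\hat z,F(p^{k_-})-F(p^{k_+})\rangle\le mHR_1\eta .
\]
As $\sigma(p^{k_+})\le R$, the sum of $\sigma(p^k)$ over $J$ is bounded by a constant. This proves \eqref{eq:dyadic}.

If $\sigma(p^k)\ge\eps$, then $k\in I_j$ for some $j$ with $2^j\le R/\eps$. Summing \eqref{eq:dyadic} over these $j$ gives $\eps\,\#\{k:\sigma(p^k)\ge\eps\}\le K\eps^{-\alpha}$, which is \eqref{eq:main}. The statement about \eqref{eq:ppm} follows from Lemma~\ref{lem:ppm}. If $C$ is not definable, replace $Z$ in the definition of $\Lambda_\eta$ by a ball that contains it. The pair is then weakly admissible, and the same proof works with $\alpha=1/2+\kappa$.
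\end{proof}

\section{Sharpness of the Exponent}\label{sec4}

In this section, we show that $4/3$ cannot be lowered. The manifold is $\R^2$ with any Hadamard metric, for instance the Euclidean one. We write $|x|$ for the Euclidean norm and recall that $d(x,x')$ and $|x-x'|$ are comparable on compact sets. Fix an integer $N\ge2$ and put $\ell=\ell(s):=s^N$.

In our examples $s$ measures how far a point is from the unit circle. In the first one, the criticality measure is at least $c\ell^3$. To lower $s$ by about $\ell$, the iterates must go once around the circle, and this takes at least $c\ell^{-3}$ steps. Halving $s$ thus takes at least $cs\ell^{-4}$ steps. We begin by finding a curved piece of the cone.

\begin{lemma}\label{lem:section}
Let $C$ be definable and nonpolyhedral. There are a three-dimensional subspace $E$ that meets $\inte C$ and linear coordinates on $E$ such that $y_1\ge0$ on $C\cap E$ and, for small $(y_2,y_3)$,
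\[
(1,y_2,y_3)\in C\iff y_3\ge\psi(y_2),
\]
where $\psi$ is of class $C^{2N+1}$, $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$.
\end{lemma}
\begin{proof}
Let $S=\{y\in C:\langle z^0,y\rangle=1\}$, where $z^0\in\inte C^*$. The relative boundary of this compact convex set is the closure of a finite union of relatively open, connected $C^{2N+1}$ hypersurfaces. If all of them had zero second fundamental form, $S$ would be a polytope. So one of them has a point $a_1$ and a tangent direction $a_2$ of nonzero normal curvature. Choose $a_3$ with $a_1+a_3\in S\cap\inte C$. After rescaling $a_2$, the basis $a_1,a_2,a_3$ gives the required coordinates.
\end{proof}

Identify $E$ with $\R^3$, and let $\tilde\psi$ be the Taylor polynomial of $\psi$ of degree $2N$ at $0$. Put
\[
\gamma(s):=(1,s,\tilde\psi(s)),\qquad a:=(0,0,1),\qquad T_sy:=\ell y_1\gamma(s)+\ell^2y_2\gamma'(s)+\ell^3y_3a .
\]
For bounded $(y_2,y_3)$ and $s\to0^+$, Taylor's formula shows that $T_s(1,y_2,y_3)\in C$ if and only if $y_3\ge y_2^2/2+o(1)$. Hence the cones $C_s:=T_s^{-1}(C\cap E)$ converge to
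\[
C_0:=\{y:y_1\ge0,\ y_3\ge0,\ y_2^2\le2y_1y_3\}
\]
in the following sense. Every compact subset of $\inte C_0$ lies in $C_s$ for small $s$, and every limit of points of $C_s$, as $s\to0^+$, lies in $C_0$. (For a limit with $y_1=0$, first add a small positive multiple of $(1,0,1)$.)

Let $\beta(t):=\max\{\cos^2t,1/2\}$ and $I:=(-\pi/4,\pi/4)+2\pi\mathbb Z$. There are trigonometric polynomials $Q$ and $P$ such that
\begin{equation}\label{eq:PQ}
Q<0\ \mbox{ outside }I,\qquad Q+\beta P'>\tfrac12(\beta Q')^2\ \mbox{ everywhere}.
\end{equation}
Indeed, by approximating a bump in $I$ minus a small constant, we find $Q$ that is negative outside $I$ and has $\int_0^{2\pi}Q/\beta>0$. After multiplying $Q$ by a small positive number, the continuous function $\frac12\beta Q'^2-Q/\beta$ has negative mean. It then lies strictly below a trigonometric polynomial of mean zero, which we take as $P'$. Define
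\[
\Phi(s,t):=\int_0^s\gamma(u)\,du+T_s\big(0,Q(t),P(t)\big),\qquad X_1:=(1,0,Q),\qquad X_2:=(0,Q',P').
\]
By \eqref{eq:PQ}, $X_1+\beta X_2$ stays in a compact subset of $\inte C_0$. Differentiation gives $\partial_t\Phi=T_sX_2$ and $\ell\,\partial_s\Phi=T_s(1,\,2\ell'Q,\,\tilde\psi''Q+3\ell'P)$. In particular, uniformly in $t$ as $s\to0^+$,
\begin{equation}\label{eq:dPhi}
\ell\,\partial_s\Phi=T_s\big(X_1+o(1)\big),\qquad\partial_t\Phi=T_s\big(X_2+o(1)\big).
\end{equation}

\begin{lemma}\label{lem:Phi}
Write $s'=s+\ell A$, $t'=t+B$ and $\mu=|A|+|B|$. For small $s>0$, uniformly in $t$, the following properties hold:
\begin{itemize}
\item[i)] $T_s^{-1}\big(\Phi(s',t')-\Phi(s,t)\big)=AX_1(t)+BX_2(t)+o(\mu)$ as $(s,\mu)\to0$;
\item[ii)] $\ell\,\partial_s\Phi+\beta\,\partial_t\Phi\succeq c\ell^3e$;
\item[iii)] if $\mu$ is small, $t\notin I$ and $\Phi(s',t')\preceq\Phi(s,t)$, then $|A|\le-KB$;
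\item[iv)] if $0\le s'\le s$, $\lambda\ge0$ and $\Phi(s',t')+\lambda e\preceq\Phi(s,t)$, then $\lambda\le K\ell^3(|A|^3+\mu)$.
\end{itemize}
Items i)--iii) hold for every $C^1$ map $\Phi$ that satisfies \eqref{eq:dPhi}.
\end{lemma}
\begin{proof}
For $u$ between $s$ and $s'$ we have $\ell(u)/\ell(s)\to1$ as $(s,\mu)\to0$, and
\[
\gamma(u)=\gamma(s)+(u-s)\gamma'(s)+O(|u-s|^2)a,\qquad\gamma'(u)=\gamma'(s)+O(|u-s|)a .
\]
Hence $T_s^{-1}T_u$ tends to the identity, and item i) follows by integrating \eqref{eq:dPhi}.

Fix $e_0\in E\cap\inte C$, so that $ce\preceq e_0\preceq Ke$. The vectors $\ell^3T_s^{-1}e_0$ are bounded. Thus $X_1+\beta X_2+o(1)-c\ell^3T_s^{-1}e_0\in C_s$ for small $c$ and $s$, which gives item ii).

Suppose that item iii) fails. Dividing by $\mu$ and passing to a limit in item i), we find $t\notin I$ and $(A,B)\neq0$ with $B\ge0$ and $-AX_1-BX_2\in C_0$. Adding $(B/\beta)(X_1+\beta X_2)$, we see that $(B/\beta-A)X_1$ lies in $C_0$, and in $\inte C_0$ if $B>0$. Since $Q(t)<0$, the only multiple of $X_1$ in $C_0$ is zero. Hence $B=0$ and then $A=0$, a contradiction.

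For item iv), use the supporting functional $z_s(y):=y_3-\psi(s)y_1-\psi'(s)(y_2-sy_1)$. It is nonnegative on $C\cap E$ and $z_s(e_0)\ge c$, so $\lambda\le Kz_s(\Phi(s,t)-\Phi(s',t'))$. For $0\le u\le s$,
\[
z_s(\gamma(u))=O\big(|u-s|^2+\ell^2\big),\qquad z_s(\gamma'(u))=O\big(|u-s|+\ell\big),\qquad z_s(a)=1,
\]
and $\partial_s\Phi(u,t')=\gamma(u)+O(\ell)\gamma'(u)+O(\ell^2)a$. Therefore $z_s(\partial_t\Phi(s,\cdot))=O(\ell^3)$ and $z_s(\partial_s\Phi(u,t'))=O(|u-s|^2+\ell^2)$. Integrating first in $t$ and then in $u$ gives the claim.
\end{proof}

By item iii), outside $I$ the order alone forces $t$ to decrease whenever $s$ does. In the next proof we compress the arc $I$ into a thin slanted strip of the plane, where the second inequality in \eqref{eq:SD} has the same effect.

\begin{theorem}\label{th:lower}
Let $C$ be definable and nonpolyhedral, and let $N\ge2$. There is a semialgebraic $C^2$ map $F:\R^2\to\R^m$, with all the sets $\{q:F(q)\preceq F(p)\}$ compact, that has the following property. Given $b>0$, every strong $b$-descent sequence with $|p^0|-1$ positive and small enough satisfies, for some $c>0$,
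\[
\sigma(p^k)\ge c\,(k+1)^{-3N/(4N-1)},\qquad k=0,1,\ldots.
\]
Hence, from such starting points, the centered method (with parameters as in Lemma~\ref{lem:ppm}) and the steepest descent method need at least $c\,\eps^{-4/3+1/(3N)}-1$ iterations to reach an $\eps$-critical point.
\end{theorem}
\begin{proof}
\emph{Step 1: the map.} For $|x|>1$ write $x=(1+r^2)(\cos\theta,\sin\theta)$ with $r>0$, and put $s=r^6$. For $|x|\le1$ put $s=0$. When $0<r<1$, define
\[
w:=\frac{\ell}{6r^5}=\frac{r^{6N-5}}{6},\qquad\phi:=\theta+\arctan r,\qquad\omega:=(\cos\phi-1+w,\ \sin\phi),
\]
and let $t$ be the polar angle of $\omega$. Note that $|\omega|\ge w$, and that $\cos t$ and $\sin t$ are semialgebraic functions of $x$. Take a semialgebraic $C^2$ function $\vartheta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Set $F=0$ on the closed unit disc and, outside it,
\[
F(x):=\int_0^s\gamma(u)\,du+\vartheta(r)\,T_s\big(0,Q(t),P(t)\big).
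\]
Thus $F=\Phi(s,t)$ for $0<r\le1/2$. The first term is a polynomial in $s=\max\{|x|-1,0\}^3$, so it is $C^2$. The derivatives of $t$ of order $j=1,2$ are $O(w^{-j})$ with respect to $(\phi,w)$, hence $O((rw)^{-j})$ with respect to $x$. Since $\ell/(rw)=6r^4$, the second term tends to zero with its first and second derivatives as $r\to0$. So $F$ is $C^2$. Its first coordinate is $s$, so $F(q)\preceq F(p)$ implies $s(q)\le s(p)$. This gives the compactness assertion.

Direct computation gives
\[
\tau:=\frac{\partial t}{\partial\phi}=\frac12+\frac{w(2-w)}{2|\omega|^2},\qquad\Big|\frac{\partial t}{\partial w}\Big|\le\frac1w,\qquad|\omega|^2+2(1-w)|\omega|\cos t=w(2-w).
\]
We also have $dr=w\,ds/\ell$ and $dw/dr\to0$. Consequently, as $r\to0$,
\begin{equation}\label{eq:dt}
dt=\tau\,d\theta+\big(w\tau+o(1)\big)\frac{ds}{\ell},\qquad\frac12\le\tau\le\frac2w .
\end{equation}
The identity for $|\omega|$ shows that $|\omega|\cos t=w+O(w^2)$ if $\cos t\ge1/2$, and that $|\omega|\ge1-w$ if $\cos t\le-1/2$. Therefore
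\begin{equation}\label{eq:tau}
w\tau=\cos^2t+o(1)\ \mbox{ if }\cos t\ge\tfrac12,\qquad\tau\le1\ \mbox{ if }\cos t\le-\tfrac12 .
\end{equation}
By \eqref{eq:dt}, the tangent vector with $ds=\ell$ and $dt=\beta(t)$ has bounded length. Hence \eqref{eq:sigma} and item ii) of Lemma~\ref{lem:Phi} yield, for small $s>0$,
\begin{equation}\label{eq:siglow}
\sigma\ge c\,\ell^3=c\,s^{3N}.
\end{equation}

\emph{Step 2: the steps are short.} Consider one step of the sequence, of length $\delta$, from a point $p$ with coordinates $(s,t)$ and small $s>0$ to a point $p'$ with coordinates $(s',t')$. We have $0\le s'\le s$. Use the notation of Lemma~\ref{lem:Phi} with $|B|\le\pi$, taking $t'=t$ if $s'=0$. Since $\ell|A|=s-s'\le\min\{s,K\delta\}$, item iv) and \eqref{eq:SD} give
\[
\delta^2\le K\big(s\delta^2+\ell^2\delta+\ell^3\big),\qquad\mbox{so that}\qquad\delta\le K\ell^{3/2}.
\]
It follows that $A=O(\ell^{1/2})$, that $s'\ge s/2$, and that the increment of $\theta$ satisfies $|\Delta\theta|\le K\delta=o(w)$. Along the segment from $p$ to $p'$ in the coordinates $(s,\theta)$, the quantities $\ell$ and $w$ change by factors $1+o(1)$, and by \eqref{eq:dt} the angle $t$ changes by $o(1)$. In particular, $\mu\to0$ as $s\to0$.

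\emph{Step 3: the steps turn.} We claim that
\begin{equation}\label{eq:turn}
|A|\le-KB .
\end{equation}
For $t\notin I$ this is item iii). Let $t\in I$, so that $\beta(t)=\cos^2t$, and assume $\mu>0$. Let $q$ be the point with the same $\theta$ as $p$ and with $s(q)=s-K_0\mu\ell$, where $K_0$ is a large constant. By \eqref{eq:dt} and \eqref{eq:tau}, $t(q)=t-K_0\mu(\beta(t)+o(1))$. Item i) gives
\[
T_s^{-1}\big(F(p')-F(q)\big)=K_0\mu\,(X_1+\beta X_2)+AX_1+BX_2+o(\mu).
\]
If $K_0$ is large and then $s$ is small, this vector divided by $K_0\mu$ lies in a fixed compact subset of $\inte C_0$. Thus $F(q)\preceq F(p')$. Since $d|x|=2rw\,ds/\ell$, the second inequality in \eqref{eq:SD} yields
\[
|\Delta\theta|\le K\delta\le Kd(p,q)\le Krw\mu .
\]
Now \eqref{eq:dt} and \eqref{eq:tau} give $B=\beta(t)A+o(\mu)$. As $A\le0$ and $\beta\ge1/2$, \eqref{eq:turn} follows.

\emph{Step 4: each turn is slow.} Suppose $t\in\pi+I$. By \eqref{eq:dt} and \eqref{eq:tau}, $|B|\le|\Delta\theta|+o(1)|A|$, so \eqref{eq:turn} gives $|B|\le K\delta$. On the other hand, item iv), \eqref{eq:SD} and \eqref{eq:turn} give $\delta^2\le K\ell^3|B|$. Hence
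\begin{equation}\label{eq:slow}
|B|\le K\ell^3\qquad\mbox{for }t\in\pi+I .
\end{equation}

Let $(s_k,t_k)$ be the coordinates of $p^k$, with $t_k\in\R$ obtained by adding up the increments $B$. Then $s_k/2\le s_{k+1}\le s_k$, and $\{t_k\}$ is nonincreasing, with small increments. Take $k$ with $4s_k<s_0$, and let $j$ be the first index with $s_j\le4s_k$, so that $s_j>2s_k$. Between $j$ and $k$ we have $\ell\le(4s_k)^N$, so \eqref{eq:turn} yields $t_j-t_k\ge c\,s_k^{1-N}$. If $s_k$ is small enough, the sequence therefore crosses at least $c\,s_k^{1-N}$ components of $\pi+I$. By \eqref{eq:slow}, each crossing takes at least $c\,s_k^{-3N}$ steps. Thus $k\ge c\,s_k^{1-4N}$. Decreasing $c$ to cover the remaining indices, we get $s_k\ge c(k+1)^{-1/(4N-1)}$ for all $k$, and \eqref{eq:siglow} gives the stated bound.

The last assertion follows from Lemma~\ref{lem:ppm} and Remark~\ref{rem:sd}, applied with $D=\{|x|\le2\}$.
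\end{proof}

For the semidefinite order, two copies of $\Phi$ can replace the thin strip. The objective is then a polynomial, and the argument covers the method of \cite{BFP2015} as well.

\begin{theorem}\label{th:poly}
Let $C$ be the cone of positive semidefinite matrices in the space $\mathbb S^5$ of symmetric $5\times5$ matrices, let $e=\mathrm{Id}/\sqrt5$, and let $N\ge2$. There is a polynomial map $F:\R^2\to\mathbb S^5$, with compact sublevel sets, that has the following property. Given $\underline\lambda,b>0$, let $\{p^k\}$ be either generated by \eqref{eq:ppm} with $y^k=0$, $e^k=e$ and $\lambda_k\ge\underline\lambda$, or a strong $b$-descent sequence. If $|p^0|-1$ is positive and small enough, then, for some $c>0$,
\[
\sigma(p^k)\ge c\,(k+1)^{-3/4-1/(4N)},\qquad k=0,1,\ldots.
\]
\end{theorem}
\begin{proof}
The map $y\mapsto\left(\begin{smallmatrix}y_1&y_2\\y_2&2y_3\end{smallmatrix}\right)$ identifies $C_0$ with the cone of positive semidefinite $2\times2$ matrices. We use the construction above for this cone, with $\psi(u)=u^2/2$. Let now $s=|x|^2-1$, and let $t$ be the polar angle of $x$. Choose polynomials $\hat Q,\hat P$ on $\R^2$ that equal $Q(t),P(t)$ on the unit circle, and put
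\[
\hat\Phi(x):=\int_0^s\gamma(u)\,du+T_s\big(0,\hat Q(x),\hat P(x)\big),\qquad F(x):=\operatorname{diag}\big(1+s^{2N+2},\ \hat\Phi(x),\ \hat\Phi(-x)\big).
\]
Near the circle, $\hat Q-Q$ and $\hat P-P$ are $s$ times smooth functions of $(s,t)$. So $\hat\Phi$ satisfies \eqref{eq:dPhi}, and items i)--iii) of Lemma~\ref{lem:Phi} hold for it. Since $\beta$ has period $\pi$, item ii) applies to both blocks along the bounded vector $\ell\,\partial_s+\beta\,\partial_t$. The derivative of the first entry along this vector is $(2N+2)s^{3N+1}$. Hence $\sigma\ge c\,s^{3N+1}$ for small $s>0$.

The first entry shows that the sublevel sets are compact and that $|s|$ does not increase along the sequence. For small $|s|$ this entry is the largest eigenvalue of $F$, and $f_k$ is $\sqrt5$ times the largest eigenvalue. In both cases of the statement, a step of length $\delta$ from $(s,t)$ to $(s',t')$, with $s>0$, therefore satisfies
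\begin{equation}\label{eq:first}
c\,\delta^2\le s^{2N+2}-(s')^{2N+2}\le Ks^{2N+1}(s-s').
\end{equation}
Since $s-s'\le K\delta$, we get $\delta\le Ks^{2N+1}$. Hence $s'>0$, and $A$ and $B$ are small. At least one of $t$ and $t+\pi$ lies outside $I$, so item iii), applied to the corresponding block, gives $s-s'\le K\ell|B|\le Ks^N\delta$. Inserting this in \eqref{eq:first}, we obtain $\delta\le Ks^{3N+1}$, and then $s-s'\le Ks^{4N+1}$. Thus $s^{-4N}$ grows by at most a constant in each step. Consequently $s(p^k)\ge c(k+1)^{-1/(4N)}$, and the result follows.
\end{proof}

\section{Final Remarks}\label{sec5}

Theorems~\ref{th:upper} and~\ref{th:lower} show that, on tame problems, the centered proximal method and the steepest descent method have complexity exponent exactly $4/3$ for every nonpolyhedral definable cone. The exponent does not grow with the dimension of the manifold or of the cone, nor with the degree of the data. These quantities affect only the constant in \eqref{eq:main}, which our proof does not make explicit. The lower bounds concern the descent methods considered here, and are not bounds for arbitrary algorithms.

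Several questions are not settled by this paper. We do not know whether \eqref{eq:main} holds with $\kappa=0$, or whether $3/2$ can be lowered to $4/3$ for cones that are not definable. For analytic objectives, and for the choice $y^k=0$, we have proved sharpness only for a semidefinite cone; the Lorentz cone might behave better in these cases. Finally, Theorem~\ref{th:upper} applies to polyhedral cones, but our examples use the curvature of the cone, and we make no claim of optimality there.

\end{document}
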